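# Convergence of Edge-Centrality Interventions via One Convex Combination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a weighted network on which an infection spreads, and a fixed budget for lowering its edge weights. How quickly does repeated greedy selection approach the best use of that budget? Li, Eliassi-Rad, and Zhang (2023) measure an intervention by the sum of the $r$ largest squared singular values of the weight matrix. Their main theorem gives an $O(1/T)$ rate for a Frank-Wolfe method guided by edge centrality, assuming a singular value gap at the iterates. Its proof rests on a perturbation expansion of the truncated SVD. We give a short proof that uses neither perturbation theory nor derivatives. We write a perturbed matrix as a convex combination of two explicit matrices, and one application of convexity gives the quadratic upper bound that the analysis needs. The only result we quote is the Eckart–Young theorem. The argument also lowers the leading constant from $40$ to $4$, and it removes an unspecified constant and all explicit dependence on $r$.

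## 1 Introduction

Consider a planner who wants to slow an epidemic on a network with weight matrix $W$, and who may remove at most $B$ units of edge weight. How many rounds of greedy selection does the planner need to get close to an optimal intervention? Tong et al. [13] rank edges by a centrality score built from the leading eigenvectors. Li, Eliassi-Rad, and Zhang [10] take the scores from the rank-$r$ truncated SVD and use them in a Frank-Wolfe iteration that minimizes $f(M)$, the sum of the $r$ largest squared singular values of $M$. Their main result [10, Theorem 3.1] bounds the error after $T$ iterations by $O(1/T)$.

The proof in [10], which is the only one we know of, has four parts. It differentiates the singular vector equations to find $\nabla f$. It proves that $f$ is convex by passing through the Ky Fan norm. It derives a Lipschitz estimate for $\nabla f$, using an expansion of Vu, Chunikhina, and Raich [14] for small perturbations and Weyl's inequality for large ones. Finally, it invokes the convergence theorem of Jaggi [8]. Most of the difficulty lies in the Lipschitz estimate.

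Our starting point is that a singular value gap leaves room to enlarge the small singular values without changing $f$. Let $A$ be the rank-$r$ truncated SVD of $M$, and let $\theta<1$ be the ratio of the $(r+1)$-th singular value to the $r$-th. Dividing all singular values after the $r$-th by $\theta$ gives a matrix $Z$ with $f(Z)=f(M)$. For every perturbation $\Delta$,

$$M+\Delta=\theta Z+(1-\theta)\Big(A+\frac{\Delta}{1-\theta}\Big).$$

Now apply convexity, and bound $f$ at the last matrix by its squared Frobenius norm. This gives a quadratic upper bound on $f(M+\Delta)$ for perturbations of every size, with the best possible constant (Lemma 3.1). It replaces both the gradient computation and the Lipschitz estimate. A threshold argument for the greedy step (Lemma 3.2) and a telescoping sum then prove the theorem (Theorem 3.1).

**Organization.** Section 2 describes the problem and the algorithm. Section 3 gives the two lemmas and the theorem. Section 4 tests the statements on small examples, none of which is needed for the proof. Sections 5 and 6 cover earlier work and open questions. Appendix A contains the two deferred proofs.

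## 2 Preliminaries

**Problem setup.** Let $W$ be the nonnegative $n\times n$ weight matrix of a possibly directed graph with edge set $\mathcal E$, so that $W_{i,j}=0$ outside $\mathcal E$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. The singular values of $X$ are $\lambda_1(X)\ge\dots\ge\lambda_n(X)$, and we set $\lambda_{n+1}(X)=0$. Given a budget $B\ge0$ and a rank $1\le r\le n$, define

$$f(X)=\sum_{k=1}^r\lambda_k(X)^2,\qquad \mathcal K=\Big\{X:\ 0\le X_{i,j}\le W_{i,j}\ \text{for all } i,j,\ \ \sum_{i,j}(W_{i,j}-X_{i,j})\le B\Big\}.$$

The set $\mathcal K$ is convex and compact. Let $f^{\mathrm{OPT}}$ be the minimum of $f$ on $\mathcal K$. Comparing entries shows that

$$\|X\|\le\|W\|\quad\text{and}\quad\|X-X'\|\le\|W\|\qquad\text{for all }X,X'\in\mathcal K.\tag{1}$$

**Truncated SVD.** If $M=\sum_{k=1}^n\lambda_k u_kv_k^\top$ is an SVD, we call $A=\sum_{k=1}^r\lambda_k u_kv_k^\top$ a *truncation* of $M$. The matrices $u_kv_k^\top$ are orthonormal, so

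$$0\le f(M)=\|A\|^2=\langle A,M\rangle\le\|M\|^2.\tag{2}$$

The Eckart–Young theorem [5] states that $\min_{\operatorname{rank}Y\le r}\|X-Y\|^2=\sum_{k>r}\lambda_k(X)^2$ for every matrix $X$. Subtracting both sides from $\|X\|^2$ gives

$$f(X)=\max_{\operatorname{rank}Y\le r}\big(2\langle Y,X\rangle-\|Y\|^2\big).\tag{3}$$

As a maximum of affine functions, $f$ is convex on $\mathbb R^{n\times n}$.

**Frank-Wolfe algorithm.** Algorithm 1 of [10] starts from $M_0=W$ and repeats the following steps for $t=0,\dots,T-1$.

1. Compute a truncation $A_t$ of $M_t$. The *centrality score* of edge $(i,j)$ is $(A_t)_{i,j}$.
2. Starting from $W$, visit the edges in decreasing order of score, breaking ties arbitrarily. Remove from each edge as much of its weight as the remaining budget allows. Call the result $G_t$ the *greedy matrix* of $A_t$.
3. Set $M_{t+1}=M_t+\eta_t(G_t-M_t)$, where $\eta_t$ minimizes the resulting value of $f$ over a nonempty closed set $H\subseteq[0,1]$.

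Every $G_t$ lies in $\mathcal K$, and hence so does every $M_t$.

The theorem in [10] does not specify $H$. Its proof appeals to [8], which treats line search over $H=[0,1]$ and the prescribed steps $\eta_t=2/(t+2)$. We assume only that

$$f(M_{t+1})\le f\Big(M_t+\tfrac{2}{t+2}(G_t-M_t)\Big)\qquad\text{for }1\le t\le T-1.\tag{4}$$

This holds under both rules, and for every $H$ that contains these step sizes. Section 4 shows that the theorem is false without some condition on $H$.

## 3 Convergence Analysis with Convexity

We first bound how much $f$ can exceed its linear approximation. We then bound the decrease of that approximation in the greedy direction. The rate follows from these two estimates.

### 3.1 Spectral gap as a convex combination

For a matrix $M$ with $\lambda_r(M)>\lambda_{r+1}(M)$, define

$$L(M)=\frac{\lambda_r(M)}{\lambda_r(M)-\lambda_{r+1}(M)}.$$

**Lemma 3.1.** *Suppose that $\lambda_r(M)>\lambda_{r+1}(M)$, and let $A$ be the truncation of $M$. For every $\Delta\in\mathbb R^{n\times n}$,*

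$$f(M+\Delta)\le f(M)+2\langle A,\Delta\rangle+L(M)\|\Delta\|^2.$$

Appendix A.1 gives the proof. The gap is required at $M$ alone, and it may close between $M$ and $M+\Delta$. This matters because the theorem assumes a gap only at the iterates, and $f$ need not be differentiable on all of $\mathcal K$.

### 3.2 Global convergence via greedy selection

The greedy step keeps spending its budget even when the scores turn negative, so it need not minimize $\langle A,\cdot\rangle$ over $\mathcal K$ (see Section 4). The following inequality holds regardless, and it is all we need.

**Lemma 3.2.** *Let $A$ be a truncation of $M$, and let $G$ be the greedy matrix of $A$. Then*

$$2\langle A,G-M\rangle\le f^{\mathrm{OPT}}-f(M).$$

*Proof.* By (2), the claim is equivalent to $2\langle A,G\rangle\le f^{\mathrm{OPT}}+\|A\|^2$. This is immediate if $\langle A,G\rangle\le0$.

Otherwise, let $\tau$ be the largest score of an edge with $G_{i,j}>0$, so that $\tau>0$. The budget ran out no later than at this edge. Thus $G_{i,j}=0$ on edges with score above $\tau$, and $G_{i,j}=W_{i,j}$ on edges with score below $\tau$. Let $X\in\mathcal K$ attain $f^{\mathrm{OPT}}$. Then $(A_{i,j}-\tau)(G_{i,j}-X_{i,j})\le0$ on every edge, and therefore

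$$\langle A,G-X\rangle\le\tau\sum_{i,j}(G_{i,j}-X_{i,j})\le0.$$

The last step holds because $G$ removes weight exactly $B$ and $X$ removes at most $B$. Taking $Y=A$ in (3) now gives $2\langle A,G\rangle\le2\langle A,X\rangle\le f^{\mathrm{OPT}}+\|A\|^2$. ∎

**Running time analysis:** We can now state the convergence guarantee. The outer inequality in (6) is Theorem 3.1 of [10].

**Theorem 3.1.** *Run the algorithm for $T\ge1$ iterations with steps satisfying (4). Suppose that*

$$\kappa=\min_{0\le t\le T-1}\big(\lambda_r(M_t)-\lambda_{r+1}(M_t)\big)>0.$$

*Then*

$$f(M_T)-f^{\mathrm{OPT}}\le\frac{\|W\|^2}{T(T+1)}\Big(2+4\sum_{t=1}^{T-1}L(M_t)\Big).\tag{5}$$

*In particular, let $\Lambda=\max_{1\le t\le T}\lambda_1(M_t)$, let $\rho=\max\{1,\Lambda/\kappa\}$, and let $\alpha_2=\kappa^{-1}r^{1/2}\Lambda+r+C$ for any $C\ge0$. Then*

$$f(M_T)-f^{\mathrm{OPT}}\le\frac{4\rho\|W\|^2}{T+1}\le\frac{40\big(\sum_{(i,j)\in\mathcal E}W_{i,j}^2\big)\alpha_2}{T}.\tag{6}$$

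Appendix A.2 gives the proof. Bound (5) depends on the average of the inverse relative gaps along the run, whereas (6) depends on the worst gap.

## 4 Examples

We check three points: whether Lemma 3.1 can be improved, whether negative scores occur, and whether the step sizes need a condition.

**The constant in Lemma 3.1 is optimal.** Let $r<n$ and $a=\lambda_r(M)>b=\lambda_{r+1}(M)$. Take $\Delta=\varepsilon(u_rv_{r+1}^\top+u_{r+1}v_r^\top)$, so that $\langle A,\Delta\rangle=0$ and $\|\Delta\|^2=2\varepsilon^2$. In the singular bases of $M$, only one $2\times2$ block changes. It becomes $\left(\begin{smallmatrix}a&\varepsilon\\ \varepsilon&b\end{smallmatrix}\right)$, whose larger singular value is $a+\varepsilon^2/(a-b)+O(\varepsilon^4)$. Hence

$$f(M+\Delta)\ge f(M)+L(M)\|\Delta\|^2-O(\varepsilon^4).$$

For $r=n$, the lemma holds with equality.

**Scores can be negative.** Let $r=2$ and

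$$M=W=\begin{pmatrix}2&1&\delta\\1&2&1\\\delta&1&2\end{pmatrix}.$$

At $\delta=0$ the singular values are $2+\sqrt2$, $2$, and $2-\sqrt2$, and $A_{1,3}=-(2-\sqrt2)/4$. By continuity, edge $(1,3)$ has a negative score for small $\delta>0$. As $B$ approaches the total weight, $\langle A,G\rangle$ tends to zero. Meanwhile, keeping only edge $(1,3)$ becomes feasible and gives the value $\delta A_{1,3}<0$. So the greedy matrix is not always the exact linear minimizer, as [10, Lemma 3.2] asserts. Our Lemma 3.2 shows that the rate is unaffected.

**The step sizes need a condition.** Take two edges $(1,2)$ and $(2,1)$ of unit weight, with $B=1$ and $r=2$. If the current weights are $x$ and $y$, then $f=x^2+y^2$ and $x+y\ge1$. Let $H\subseteq[10^{-3},10^{-1}]$, the range used in the experiments of [10].

Each iteration multiplies the larger weight, which is at least $1/2$, by $1-\eta_t$, and it does not decrease the other weight. Thus $\kappa\ge0.45$ and $\Lambda\le1$ for all $T$. However, one weight moves by at least $10^{-3}/2$ in every iteration, so $M_T$ does not converge. Since $f$ has a unique minimizer on the compact set $\mathcal K$, the values $f(M_T)$ do not tend to $f^{\mathrm{OPT}}$.

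Our proof still gives a guarantee for arbitrary $H$ when $\kappa>0$. Iterating inequality (7) below with any fixed $\eta\in H$ yields

$$f(M_T)-f^{\mathrm{OPT}}\le\big((1-\eta)^{T-1}+\eta\rho\big)\|W\|^2.$$

## 5 Related Work

The problem, the algorithm, and the $O(1/T)$ theorem are due to Li, Eliassi-Rad, and Zhang [10], who build on the edge scores of Tong et al. [13]. The optimization method originates with Frank and Wolfe [7]. The recurrence with step size $2/(t+2)$ and its solution are standard; see Jaggi [8]. Pedregosa et al. [12] prove Frank-Wolfe rates for smooth objectives in terms of an average of local constants, as in (5). The threshold comparison in Lemma 3.2 is the classical argument for the fractional knapsack problem (Dantzig [4]).

Lemma 3.1 draws on the geometry of nearest points. Formula (3) is an instance of Asplund's observation [1] that $\|x\|^2-\operatorname{dist}(x,S)^2$ is convex for any nonempty set $S$. Controlling a projection by prolonging the segment from the nearest point goes back at least to Federer [6, Theorem 4.8]; see also Kolasiński and Santilli [9]. For rank constraints, Luke [11] proves prox-regularity, and Barber and Ha [2] prove a local concavity inequality from which Lemma 3.1 can also be derived by completing a square.

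The number $L(M)$ is known as well. Breiding and Vannieuwenhoven [3, Theorem 2] identify it as the condition number of rank-$r$ approximation, using the principal curvatures of the manifold of rank-$r$ matrices. We therefore claim no novelty for the constant or the underlying geometry. Our contribution is the derivation of the global bound from a single convex combination, and the resulting short proof of the theorem of [10] for the greedy step as written.

## 6 Conclusion

The convergence theorem for edge-centrality interventions follows from one convex combination, one threshold comparison, and one telescoping sum. The proof needs a gap only at the iterates and gives explicit constants.

Two questions remain. First, which conditions on $W$ and $B$ keep the average of $L(M_t)$ bounded? Such conditions would let one evaluate the guarantee before running the algorithm. Second, what holds for time-varying networks? A remark in [10] extends the rate to objectives of the form $f(M^{(1)}\cdots M^{(s)})$. These are not jointly convex in general, as the scalar case $(xy)^2$ shows, and we make no claim about them.

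## A Complete Proofs

### A.1 Proof for the quadratic upper bound

**Proof of Lemma 3.1.** Write $\lambda_k=\lambda_k(M)$ and $\theta=\lambda_{r+1}/\lambda_r\in[0,1)$, so that $L(M)=1/(1-\theta)$.

If $\theta>0$, set $Z=A+(M-A)/\theta$. Its singular values are $\lambda_1,\dots,\lambda_r$, together with $\lambda_k/\theta\le\lambda_r$ for $k>r$. If $\theta=0$, then $M=A$, and we set $Z=A$. In both cases $f(Z)=\|A\|^2$ and $M=\theta Z+(1-\theta)A$. Convexity and (2) give

$$\begin{aligned}
f(M+\Delta)&\le\theta f(Z)+(1-\theta)\,f\Big(A+\frac{\Delta}{1-\theta}\Big)\\
&\le\theta\|A\|^2+(1-\theta)\Big\|A+\frac{\Delta}{1-\theta}\Big\|^2\\
&=f(M)+2\langle A,\Delta\rangle+\frac{\|\Delta\|^2}{1-\theta}.\qquad\blacksquare
\end{aligned}$$

### A.2 Proof for the convergence rate

**Proof of Theorem 3.1.** Let $h_t=f(M_t)-f^{\mathrm{OPT}}$. For $1\le t\le T-1$ and $\eta\in[0,1]$, apply Lemma 3.1 at $M_t$ with $\Delta=\eta(G_t-M_t)$. Lemma 3.2 bounds the linear term and (1) bounds the quadratic term, so

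$$f\big(M_t+\eta(G_t-M_t)\big)-f^{\mathrm{OPT}}\le(1-\eta)h_t+\eta^2L(M_t)\|W\|^2.\tag{7}$$

Take $\eta=2/(t+2)$, use (4), and multiply by $(t+1)(t+2)$:

$$(t+1)(t+2)\,h_{t+1}\le t(t+1)\,h_t+4L(M_t)\|W\|^2.$$

Summing over $t=1,\dots,T-1$ gives

$$T(T+1)\,h_T\le2h_1+4\|W\|^2\sum_{t=1}^{T-1}L(M_t).$$

By (1) and (2), $h_1\le f(M_1)\le\|W\|^2$. This proves (5).

Each $L(M_t)$ in the sum is at most $\Lambda/\kappa\le\rho$, and $\rho\ge1$. The expression in parentheses in (5) is therefore at most $4T\rho$. Since $\rho\le\alpha_2$ and $\|W\|^2=\sum_{(i,j)\in\mathcal E}W_{i,j}^2$, we obtain (6). ∎
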